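# Optimal Calibration Weighting under Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

We study calibration weighting under an arbitrary response mechanism, when the study variable and $K$ variables with known means are drawn at random from the variables of a survey. For every distribution of the response probabilities, every sample size and every $K$, we determine the minimax error up to absolute constants. No response model, outcome model, instrument or lower bound on the response probabilities is used. One tuning-free estimator with nonnegative, outcome-free weights attains this error for all distributions at once. It is a soft calibration estimator whose entropy solves $HH''=1$ and grows like $x\sqrt{\log x}$. This growth is necessary: exponential tilting is not rate optimal, and empirical likelihood is not even uniformly consistent. We also show that the entropy paid by any nonnegative weights bounds their error on the variables left uncalibrated, and that exact calibration inflates the worst-case mean squared error by a factor of order $\log K$.

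## 1 Introduction

Nonresponse is most often handled by weighting. Calibration chooses weights under which the respondents reproduce known means (Deville and Särndal, 1992; Hainmueller, 2012). Kwon, Kim and Qiu (2025) develop generalized entropy calibration (GEC), which minimizes a convex entropy under balancing, debiasing and orthogonality constraints. They prove doubly robust inference when data are missing at random (MAR), and they suggest using the divergence paid for extra constraints to detect over-calibration. They leave open the treatment of data missing not at random, of response probabilities near zero, and of further entropies, including scaled or shifted ones.

Without MAR, some other assumption must connect the study variable to what is known. The usual one is an instrument together with a model (Kott and Chang, 2010; Miao and Tchetgen Tchetgen, 2016). Survey practice relies on a different argument: weights that repair many benchmark variables are expected to repair the other variables too. We formalize this by treating the benchmarks as a random selection from the variables of the survey, as Altonji, Elder and Taber (2005) treat observed covariates. Related ideas appear in Arkhangelsky and Hirshberg (2023) and Jin, Egami and Rothenhäusler (2024).

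The closest guarantees come from online learning. Chen (2023) analyzes synthetic control under random treatment timing. With respondents in place of control units and benchmarks in place of periods, his bound is of order $n\log K/K$ for $n<K$ respondents. The bounds of Kivinen and Warmuth (1997) would give a squared bias of order $\kappa/K$, where $\kappa$ is the relative entropy of the true weights. These results do not determine the attainable error for a given pattern of response, or which entropy should be used.

This paper answers both questions.

1. We find the minimax error for **each** distribution of the response probabilities, and one estimator that attains it for all of them (Theorems 1 and 2). The squared bias can be smaller than $\kappa/K$ by an unbounded factor. It is of order $1/K$ exactly when $\mathbb E\sqrt{\log(1/\pi)}<\infty$, for a nonconstant response probability $\pi$.
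2. An entropy can be rate optimal only if its derivative grows like $\sqrt{\log\omega}$ (Theorem 3). This excludes every entropy tabulated by Kwon, Kim and Qiu.
3. An observable price bounds the error of all nonnegative weights simultaneously, and exact calibration costs a factor of order $\log K$ (Theorem 4).

Several tools are borrowed. Root-logarithmic regularizers and their dual potentials are used for prediction with expert advice by Chaudhuri, Freund and Hsu (2009), Harvey et al. (2020) and Negrea et al. (2021). Our leave-one-out step follows Zhang (2003) and Srebro, Sridharan and Tewari (2010). The latter also prove uniform bounds for smooth losses with a factor $\log^3K$. Our single logarithm comes from charging all approximation scales to one entropy budget, a device that Burstein, Iosevich and Krause (2026) use for restricted isometries.

Section 2 gives the setup and Section 3 the estimator. Section 4 contains the main results. Section 5 treats the choice of entropy and Section 6 over-calibration. Section 7 concludes. Proofs are in the supplementary material.

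## 2 Basic setup

Unit $i=1,\dots,N$ has a complete record $U_i$ and a response indicator $\delta_i$. Let $S=\{i:\delta_i=1\}$ and $n=|S|$. A *variable* is a function $z$ from records to $[0,1]$. We write $z_i=z(U_i)$ and $\bar z=N^{-1}\sum_{i=1}^Nz_i$. The study variable $y=z^{(0)}$ and the benchmarks $z^{(1)},\dots,z^{(K)}$, $K\ge1$, are observed on $S$. The means $\bar z^{(1)},\dots,\bar z^{(K)}$ are known.

**Condition 1.** The variables $z^{(0)},\dots,z^{(K)}$ are independent draws from a distribution $\nu$, and are independent of the records and response indicators.

The condition holds by design if the variables are sampled from the list of survey items. It does not restrict the response mechanism or the association between variables across units. Response may depend on $y$ itself.

For weights $w=(w_i)_{i\in S}$ summing to one, define
$$
\Delta(w,z)=\sum_{i\in S}w_iz_i-\bar z,\qquad R(w)=\int\Delta(w,z)^2\,\nu(dz),\qquad \widehat R(w)=\frac1K\sum_{k=1}^K\Delta_k(w)^2,
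$$
where $\Delta_k(w)=\Delta(w,z^{(k)})$. Thus $R(w)$ is the mean squared error over the variables of the survey, and $\widehat R(w)$ is the observed imbalance. The letters $c$ and $C$ denote positive absolute constants.

## 3 Root-logarithmic entropy calibration

Let $w^0$ be positive initial weights summing to one. Let $\mathcal C$ be a closed convex set of probability vectors on $S$ that contains $w^0$. Neither may depend on the draws in Condition 1. The *default* is equal weights and the whole simplex. Another choice is the normalized GEC weights and the nonnegative weights that satisfy the GEC constraints.

Define the entropy $H$ by
$$
H(x)=\exp\{f^{-1}(x)^2/2\},\qquad f(t)=\int_0^te^{s^2/2}\,ds .
$$
Differentiation gives $H'=f^{-1}$ and
$$
HH''=1,\qquad H(0)=1,\qquad H'(0)=0. \tag{3.1}
$$
The function $H$ is even and strictly convex, and $H(x)\sim|x|\sqrt{2\log|x|}$ as $|x|\to\infty$. Its Luxemburg norm and the *price* of $w$ are
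$$
\|v\|_H=\inf\Big\{\tau>0:\sum_{i\in S}w_i^0H(v_i/\tau)\le2\Big\},\qquad \Gamma(w)=\|w/w^0-1\|_H .
$$
Put $\mathcal W_\tau=\{w\in\mathcal C:\Gamma(w)\le\tau\}$. For $\tau>0$, consider the shifted and scaled entropy
$$
\Psi_\tau(w)=\tau^2\sum_{i\in S}w_i^0\Big\{H\Big(\frac{w_i/w_i^0-1}{\tau}\Big)-1\Big\}.
$$
Then $\mathcal W_\tau=\{w\in\mathcal C:\Psi_\tau(w)\le\tau^2\}$.

The estimator is computed from convex programs in two steps.

1. Let $\hat\tau$ be the smallest $\tau\in\{0\}\cup\{2^j:j\in\mathbb Z\}$ for which some $w\in\mathcal W_\tau$ has $\sum_{k=1}^K\Delta_k(w)^2\le\tau^2$.
2. If $\hat\tau=0$, set $\hat w=w^0$. Otherwise set
$$
\hat w=\operatorname*{arg\,min}_{w\in\mathcal W_{\hat\tau}}\Big\{\Psi_{\hat\tau}(w)+\sum_{k=1}^K\Delta_k(w)^2\Big\}. \tag{3.2}
$$

The requirement in Step 1 is monotone in $\tau$ and holds when $\tau^2\ge K$. If it holds for all $\tau>0$, it holds at zero. Hence $\hat\tau$ exists. The estimator is $\hat\theta=\sum_{i\in S}\hat w_iy_i$, with $\hat\theta=1/2$ if nobody responds.

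Let $D_\tau(\cdot\|\cdot)$ be the Bregman divergence of $\Psi_\tau$. Write $\ell(a)=a\sqrt{\log(e/a)}$, an increasing function on $[0,1]$ with $\ell(0)=0$.

**Lemma 1.** *For $\tau>0$, $w,w'\in\mathcal W_\tau$ and any variable $z$,*

1. $|\Delta(w,z)-\Delta(w',z)|\le2\tau$;
2. $\{\Delta(w,z)-\Delta(w',z)\}^2\le D_\tau(w\|w')$.

*Moreover, for any vector $v$,*

3. $\|v\|_H\le\sqrt2\int_0^\infty\ell(p_t)\,dt$, *where* $p_t=\sum_{i\in S}w_i^0\mathbf 1\{|v_i|>t\}$.

Part 2 is the reason for equation (3.1). It says that changing the estimate of any variable costs at least the square of the change.

## 4 Statistical properties

The first result holds for every realized set of respondents.

**Theorem 1.** *Under Condition 1, given any records and any nonempty $S$,*
$$
\mathbb E\,R(\hat w)\le272\,\inf_{w\in\mathcal C}\Big\{R(w)+\frac{\Gamma(w)^2}{K+1}\Big\}.
$$

**Remark 1.** Taking $w=w^0$ shows that the mean squared error never exceeds a constant multiple of that of the initial weights. There is also a guarantee for outcomes that are not drawn from $\nu$. Suppose that $\mathcal C$ balances covariates $\mathbf b_i$ and that
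$$
y_i=\mathbf b_i^\top\beta+\int\gamma(z)z_i\,\nu(dz)+\varepsilon_i ,
$$
where $\varepsilon_i$ has mean zero given the records, responses and benchmarks. By the Cauchy–Schwarz inequality, the conditional bias is at most $\|\gamma\|_{L^2(\nu)}R(\hat w)^{1/2}$. The case $\gamma=0$ is the usual outcome regression model under MAR.

We now let the units be random.

**Condition 2.** The pairs $(U_i,\delta_i)$ are independent and identically distributed, with $U_i\sim P$. The response probability $\pi=\mathbb P(\delta=1\mid U)$ has distribution $\mu$ on $(0,1]$.

The target is $\theta=\int y\,dP$. Let $\bar\pi=\mathbb E\pi$ and $\bar n=N\bar\pi$. Let $Q$ be the distribution of a respondent's record, and let $r=dP/dQ=\bar\pi/\pi$ be the true weight. With $a_t=Q(|r-1|>t)$, define
$$
b_K(\mu)=\int_0^\infty J(a_t)\,dt,\qquad J(a)=\min\Big\{a,\frac{\ell(a)}{\sqrt{K+1}}\Big\}, \tag{4.1}
$$
$$
s_N(\mu)=\inf_{T\ge0}\Big[\mathbb E_Q(r-T)_++\big\{\mathbb E_Q\min(r,T)^2/\bar n\big\}^{1/2}\Big]. \tag{4.2}
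$$
The quantity $s_N$ is the usual bias and standard error tradeoff of trimmed inverse probability weighting with *known* response probabilities. The next theorem shows that $b_K$ is the cost of not knowing them.

Let $\mathcal P(\mu)$ consist of all record spaces, distributions $P$, response mechanisms and distributions $\nu$ that satisfy Conditions 1 and 2.

**Theorem 2.** *Let $\hat\theta$ use the default $w^0$ and $\mathcal C$. For every $\mu$, $N$ and $K$,*
$$
c\,(b_K+s_N)^2\le\inf_{\tilde\theta}\sup_{\mathcal P(\mu)}\mathbb E(\tilde\theta-\theta)^2\le\sup_{\mathcal P(\mu)}\mathbb E(\hat\theta-\theta)^2\le C\,(b_K+s_N)^2 .
$$
*The infimum is over all estimators, including those that know $\mu$ and observe the benchmark values of every nonrespondent.*

**Corollary 1.** *For every fixed $\mu$, the following hold.*

1. *The risk of $\hat\theta$ tends to zero uniformly over $\mathcal P(\mu)$ as $\min(N,K)\to\infty$.*
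2. *If $\mu$ is not a point mass, then $b_K\asymp K^{-1/2}$ if and only if $\mathbb E\sqrt{\log(1/\pi)}<\infty$.*
3. *We have $s_N^2\le\mathbb E(1/\pi)/N$ and $b_K^2\le100\,\kappa/(K+1)$, where $\kappa=\mathbb E_Q(r\log r)\le\log\mathbb E_Qr^2$.*

Thus the design effect $\mathbb E_Qr^2$ enters the variance bound linearly, but enters the squared bias bound only through its logarithm.

**Remark 2.** Suppose that a hidden group forms a share $\eta\le1/2$ of the population and responds at $\epsilon\le1/2$ times the rate of the others. Then (4.1) gives
$$
b_K\asymp\eta\,\min\Big\{1,\sqrt{K^{-1}\log\{1/(\eta\epsilon)\}}\Big\}.
$$
For fixed $\epsilon$, we have $\kappa\asymp\eta$. A relative entropy bound therefore gives $\sqrt{\eta/K}$, which is too large by nearly a factor $\eta^{-1/2}$.

Intervals follow from split conformal prediction (Vovk, Gammerman and Shafer, 2005). Compute $\hat w$ from $\lceil K/2\rceil$ benchmarks and hold out the other $K_2=\lfloor K/2\rfloor$. For $\alpha\in(0,1)$, suppose that $k=\lfloor\alpha(K_2+1)\rfloor\ge1$. Let $\hat q$ be the $k$th largest held-out absolute imbalance, with $\hat q=1$ if nobody responds.

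**Corollary 2.** *Under Condition 1 alone, $\mathbb P(|\hat\theta-\bar y|\le\hat q)\ge1-\alpha$. In the setting of Theorem 2, $\mathbb E\hat q^2\le C(b_K+s_N)^2/\alpha$, and the interval $\hat\theta\pm[\hat q+\{\log(2/\alpha)/(2N)\}^{1/2}]$ covers $\theta$ with probability at least $1-2\alpha$.*

## 5 Choice of the entropy

To compare entropies, we remove sampling error. Take $w^0$ uniform. Let $\mathcal A$ be the class of finite populations, respondent sets and distributions $\nu$ for which some probability vector $w^*$ has $R(w^*)=0$ and $\Gamma(w^*)\le1$. Theorem 1 gives $\mathbb ER(\hat w)\le272/K$ throughout $\mathcal A$.

Let $G$ be strictly convex with derivative $g$ on $(\omega_{\min},\infty)$, where $0\le\omega_{\min}\le1$. Extend $G$ to the endpoint by its limit. We call $w=\omega/N$ a *$G$-calibration* if $\omega$ minimizes
$$
\sum_{i\in S}G(\omega_i)+\operatorname{pen}\{\Delta_1(\omega/N),\dots,\Delta_K(\omega/N)\}\quad\text{subject to}\quad\sum_{i\in S}\omega_i=N, \tag{5.1}
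$$
for some penalty with values in $[0,\infty]$ and $\operatorname{pen}(0)=0$. This covers exact, ridge and sup-norm calibration to the benchmark means, with any tuning, even tuning by an oracle.

**Theorem 3.** *Suppose that $G$ does not satisfy*
$$
0<\liminf_{\omega\to\infty}\frac{g(\omega)}{\sqrt{\log\omega}}\le\limsup_{\omega\to\infty}\frac{g(\omega)}{\sqrt{\log\omega}}<\infty . \tag{5.2}
$$
*Then for every $B>0$ there are a $K$ and a member of $\mathcal A$ in which every $G$-calibration has $R(w)\ge B/K$, whichever benchmarks are drawn.*

*If $g$ is bounded above, then for every $K$ there is a member of $\mathcal A$ in which every $G$-calibration has $R(w)\ge c_G$, where $c_G>0$ depends only on $G$.*

The derivative is bounded above for empirical likelihood, the Hellinger, contrast, log-log and inverse entropies, and Rényi entropies of negative order. It grows too fast for exponential tilting and for Rényi entropies of positive order. Slow entropies match the benchmarks by loading rare respondents who are extreme only on those benchmarks. Fast entropies refuse to load the rare respondents who do represent the nonrespondents.

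## 6 Over-calibration

The price also gives a diagnostic that is valid however the weights were chosen.

**Theorem 4.** *Assume Condition 1.*

*(a) Fix the records, a nonempty $S$ and $w^0$. With probability at least $1-\alpha$, all probability vectors $w$ on $S$ satisfy*
$$
R(w)\le96\,\widehat R(w)+C\,\frac{\{1+\Gamma(w)^2\}\log(2K)+\log(1/\alpha)}{K}.
$$

*(b) For every $K\ge9$ there is a member of $\mathcal A$ with the following property. Any weights that sum to one, match all benchmarks exactly, and agree on respondents with identical benchmark values have $\mathbb ER(w)\ge c\log K/K$.*

The right side in (a) is observable. The bound allows the entropy, the tolerance and the subset of constraints to be selected after inspecting the benchmarks.

By (a), exact calibration with the smallest price has $\mathbb ER(w)\le C\log(2K)/K$ on $\mathcal A$. By (b), no entropy does better under exact calibration. The soft estimator (3.2) removes the logarithm.

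**Remark 3.** For uniform $w^0$, Lemma 1(3) gives $\Gamma(w)^2\le8\log(en)$ for every probability vector. Hence any nonnegative weights that match the benchmarks have error of order at most $\log(en)\log(2K)/K$. The inconsistency of exact calibration in Theorem 3 therefore requires very many respondents relative to $K$.

## 7 Conclusion

When the benchmarks are representative of the variables of a survey, calibration corrects nonignorable nonresponse at the rate $b_K+s_N$, and no method does better. The problem also singles out the growth of the entropy, which the theory under MAR leaves free.

Except in Remark 1, the guarantees average over variables. They do not protect a particular outcome that is unlike all the benchmarks. The constants have not been optimized, and the numerical performance of the estimator remains to be studied.

## Supplementary material

### S.1 Proof of Lemma 1

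The vector $v=w-w'$ sums to zero, so $|\Delta(w,z)-\Delta(w',z)|\le\|v\|_1/2$.

By (3.1), $(H^2)''=2H'^2+2\ge2$, and hence $H(x)\ge|x|$. Therefore $\|w-w^0\|_1\le2\tau$ on $\mathcal W_\tau$, which gives part 1.

At a point $w$ of the convex set $\mathcal W_\tau$, put $x_i=(w_i/w_i^0-1)/\tau$. By (3.1) and the Cauchy–Schwarz inequality,
$$
v^\top\nabla^2\Psi_\tau(w)\,v=\sum_i\frac{v_i^2}{w_i^0H(x_i)}\ge\frac{\|v\|_1^2}{\sum_iw_i^0H(x_i)}\ge\frac{\|v\|_1^2}2 .
$$
Taylor's formula gives $D_\tau(w\|w')\ge\|v\|_1^2/4$, which proves part 2.

The indicator of a set of $w^0$-mass $a>0$ has norm $1/x$, where $x>0$ solves $H(x)=1+1/a$. By convexity,
$$
1/a\le xH'(x)=x\sqrt{2\log(1+1/a)} .
$$
So the norm is at most $\sqrt2\,\ell(a)$. Part 3 follows from $|v|=\int_0^\infty\mathbf 1\{|v|>t\}\,dt$ and the triangle inequality. ∎

### S.2 Proof of Theorem 1

Consider all $K+1$ variables. Let $\tau_k$ and $\hat w^{(k)}$ be the scale and the weights computed without variable $k$, so that $\hat w=\hat w^{(0)}$. Let $\tau_*$ be the scale computed from all the variables. Then $\tau_k\le\tau_*$. We prove the deterministic bound
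$$
\sum_{k=0}^K\Delta_k(\hat w^{(k)})^2\le68\,\tau_*^2 . \tag{S.1}
$$

*A fixed scale.* Fix $\tau>0$ and let $F_\tau=\Psi_\tau+\sum_{j=0}^K\Delta_j^2$. Let $\tilde w$ minimize $F_\tau$ over $\mathcal W_\tau$, and let $w^{k}$ minimize $F_\tau-\Delta_k^2$ there. Put $d=\Delta_k(w^{k})-\Delta_k(\tilde w)$. Adding the two first-order conditions and using the convexity of $\sum_{j\ne k}\Delta_j^2$ gives
$$
D_\tau(\tilde w\|w^{k})+D_\tau(w^{k}\|\tilde w)\le2\Delta_k(\tilde w)\,d .
$$
The left side is at least $2d^2$ by Lemma 1(2). Hence $|\Delta_k(w^{k})|\le2|\Delta_k(\tilde w)|$, and
$$
\sum_{k=0}^K\Delta_k(w^{k})^2\le4\min_{\mathcal W_\tau}F_\tau . \tag{S.2}
$$

*The selected scales.* Let $k_0$ minimize $\tau_k$. Take $k\ne k_0$ and put $\tau=\tau_k$. Some $w\in\mathcal W_\tau$ has $\sum_{j\ne k}\Delta_j(w)^2\le\tau^2$. Some $w'\in\mathcal W_{\tau_{k_0}}\subset\mathcal W_\tau$ has $|\Delta_k(w')|\le\tau$.

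If $\tau=0$, then $\hat w^{(k)}=w'=w^0$ and the $k$th term of (S.1) vanishes. Otherwise Lemma 1(1) gives $|\Delta_k(w)|\le3\tau$, so that $F_\tau(w)\le11\tau^2$. By (S.2), the indices $k\ne k_0$ with $\tau_k=\tau$ contribute at most $44\tau^2$ in total. Summing over dyadic $\tau\le\tau_*$ gives at most $59\tau_*^2$.

Finally, $\hat w^{(k_0)}\in\mathcal W_{\tau_*}$, and some element of this set has $|\Delta_{k_0}|\le\tau_*$. So $k_0$ contributes at most $9\tau_*^2$. This proves (S.1).

For any $w\in\mathcal C$, the definition of $\tau_*$ gives $\tau_*^2\le4\{\Gamma(w)^2+\sum_{k=0}^K\Delta_k(w)^2\}$. By exchangeability, each term in (S.1) has expectation $\mathbb ER(\hat w)$. Taking expectations and dividing by $K+1$ completes the proof. ∎

### S.3 A lemma on random signs

**Lemma 2.** *Let $\xi$ be uniform on $\{-1,1\}^M$ and let $1\le L\le M$ be an integer. There is a function $\phi$ with $0\le\phi\le2^L$ and $\mathbb E\phi(\xi)=1$ such that $\mathbb E\{\phi(\xi)\xi_j\}$ does not depend on $j$ and is at least $\frac12\sqrt{L/M}$.*

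*Proof.* Split the coordinates into $L$ groups of size at least $M/(2L)$, with sums $Y_1,\dots,Y_L$. Let $\phi_0=\prod_l(1+\operatorname{sign}Y_l)$, which has mean one. A sum of $m$ random signs has mean absolute value at least $\sqrt{m/2}$ (Szarek, 1976). With $\bar\xi=M^{-1}\sum_j\xi_j$,
$$
\mathbb E(\phi_0\bar\xi)=M^{-1}\sum_l\mathbb E|Y_l|\ge\tfrac12\sqrt{L/M}.
$$
Average $\phi_0$ over permutations of the coordinates. ∎

### S.4 Proof of Theorem 2

The function $J$ is increasing and $J(a)/a$ is nonincreasing. Hence $J$ is subadditive and $J(a)\ge aJ(1)$. Considering the cases $a'\le a$ and $a'>a$ also gives
$$
\ell(a')\le(a+a')\sqrt{\log(e/a)},\qquad a\in(0,1],\ a'\in[0,1]. \tag{S.3}
$$

**Upper bound.** Put $\rho=b_K+s_N$. Since $\mathbb E_Qr=1$, we have $s_N\ge\min(1,\bar n^{-1/2})$. The bound is trivial if $\bar n\le1$, so assume $\bar n>1$.

*Truncation.* Choose $T_0$ at which the bracket in (4.2) is at most $2s_N$. Let
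$$
T_1=\inf\{t\ge0:a_t\le e^{-K}\},\qquad T=\min\{T_1,\max(T_0,1)\}.
$$
Let $v$ be $r-1$ clipped to $[-T,T]$, so that $1+v\ge0$. We have $J(a_t)=a_t$ for $t>T_1$, and $a_t=Q(r>1+t)$ for $t\ge1$. Hence
$$
\mathbb E_Q|r-1-v|=\int_T^\infty a_t\,dt\le\max(b_K,2s_N)\le2\rho . \tag{S.4}
$$
Also $|v|\le1+\min(r,T_0)$, so $\mathbb E_Q(1+|v|)^2/\bar n\le16s_N^2$.

*Sampling.* Given the response indicators, the respondents' records are independent draws from $Q$. Write $\widehat{\mathbb E}$ for the average over respondents. For binomial $n$, we have $\mathbb P(n=0)\le1/\bar n$ and $\mathbb E(\mathbf 1\{n\ge1\}/n)\le2/\bar n$. Therefore
$$
\mathbb E\big[\mathbf 1\{n\ge1\}(\widehat{\mathbb E}\chi)^2\big]\le36\rho^2\quad\text{whenever }|\chi|\le1+|v|\text{ and }|\mathbb E_Q\chi|\le2\rho . \tag{S.5}
$$
By (S.4), this applies to $\chi=v$. So the event $\mathcal E=\{n\ge1,\ |\widehat{\mathbb E}v|\le1/2\}$ fails with probability at most $C\rho^2$. On $\mathcal E$ we apply Theorem 1 with
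$$
w_i=\frac{1+v(U_i)}{n(1+\widehat{\mathbb E}v)} .
$$

*The error of $w$.* For a variable $z$ with $\theta_z=\int z\,dP$, put $\chi=(1+v)(z-\theta_z)$. Since $\mathbb E_Q\{r(z-\theta_z)\}=0$, (S.4) shows that (S.5) applies. On $\mathcal E$ we have $|\sum_iw_iz_i-\theta_z|\le2|\widehat{\mathbb E}\chi|$. Moreover $\mathbb E(\bar z-\theta_z)^2\le1/N\le\rho^2$. Integrating over $\nu$ gives $\mathbb E\{\mathbf 1_{\mathcal E}R(w)\}\le C\rho^2$.

*The price of $w$.* Define
$$
\psi=\int_0^{|v|}\sqrt{\frac{\log(e/a_t)}{K+1}}\,dt .
$$
For $t<T$ we have $a_t>e^{-K}$. Hence $0\le\psi\le|v|$ and $\mathbb E_Q\psi\le b_K$, so (S.5) applies to $\psi$. Lemma 1(3) and (S.3) give
$$
\|v\|_H\le\sqrt{2(K+1)}\,(\widehat{\mathbb E}\psi+\mathbb E_Q\psi).
$$
On $\mathcal E$ we have $\Gamma(w)\le2\|v\|_H+2\sqrt2\,|\widehat{\mathbb E}v|$. Thus $\mathbb E\{\mathbf 1_{\mathcal E}\Gamma(w)^2\}\le C(K+1)\rho^2$.

Off $\mathcal E$ the squared error is at most one. Theorem 1 now yields
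$$
\mathbb E(\hat\theta-\bar y)^2\le C\rho^2 . \tag{S.6}
$$
The upper bound follows because $\mathbb E(\bar y-\theta)^2\le\rho^2$.

**Lower bound.** In both constructions below, $\nu$ is uniform on $M=2(K+1)$ variables, and variable $j$ depends on a sign $\sigma_j$. We give the signs independent uniform priors. With probability at least $1/2$, the index $j$ of $y$ differs from all the benchmark indices. We condition on such indices and on all signs except $\sigma_j$.

*The term $b_K$.* The record is $U=(\pi,\xi)$. Under $Q$, let $\xi$ be uniform on $\{-1,1\}^M$ and let $\pi$ have distribution $\pi\,\mu(d\pi)/\bar\pi$. Couple $r=\bar\pi/\pi$ comonotonically with $\bar\xi$, with $\pi$ independent of $\xi$ given $\bar\xi$. Set $dP=r\,dQ$. Then $\pi\sim\mu$ under $P$, and respondents have distribution $Q$. Variable $j$ is $(1+\sigma_j\xi_j)/2$.

A respondent's $M$ values are uniform on the cube for every $\sigma$. A nonrespondent's benchmark values do not involve $\sigma_j$. So the data are independent of $\sigma_j$. By symmetry,
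$$
\theta=(1+\sigma_j\beta)/2,\qquad\beta=\mathbb E_Q(r\bar\xi).
$$
The Bayes risk is therefore at least $\beta^2/8$. It remains to show that
$$
\beta\ge b_K/10 . \tag{S.7}
$$

Let $I(a)$ be the integral of the quantile function of $\bar\xi$ over $(1-a,1)$. Then $I(a)=I(1-a)$ and $\beta=\int_0^\infty I\{Q(r>t)\}\,dt$. For $0<a\le1/2$, apply Lemma 2 with $L=\min\{M,\lfloor\log_2(1/a)\rfloor\}$. The function $a\phi$ takes values in $[0,1]$ and has mean $a$. Since $\log(e/a)\le3\lfloor\log_2(1/a)\rfloor$,
$$
I(a)\ge\mathbb E(a\phi\,\bar\xi)\ge\frac a2\sqrt{L/M}\ge J(a)/5 .
$$
Let $r_0$ be a median of $r$ under $Q$, and put $b'=\int_0^\infty J\{Q(|r-r_0|>t)\}\,dt$. Splitting the integral for $\beta$ at $r_0$ and using subadditivity gives $\beta\ge b'/5$. Since $|r_0-1|\le\mathbb E_Q|r-r_0|$,
$$
b_K\le|r_0-1|\,J(1)+b'\le2b' .
$$
This proves (S.7).

*The term $s_N$.* If $\bar n\le1$, put $h=1$. Otherwise put $h=\min(r/T,1)$, where $T$ is chosen by continuity so that $\bar n\,\mathbb E_Qh^2=1$. At this $T$ the bracket in (4.2) equals
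$$
\mathbb E_Q(r-T)_++T\,\mathbb E_Qh^2=\mathbb E_Q(rh).
$$
In both cases, $\mathbb E_Ph\ge s_N$ and $\bar n\,\mathbb E_Qh^2\le1$.

The record is now $(\pi,V_1,\dots,V_M)$, where $\pi\sim\mu$ and the $V_j$ are independent uniforms, independent of $\pi$. Variable $j$ is $\mathbf 1\{V_j\le1/2+\sigma_jh/4\}$, so $\theta=1/2+\sigma_j\mathbb E_Ph/4$. Even if all the $\pi_i$ are revealed, the relative entropy between the data distributions $p_\pm$ for $\sigma_j=\pm1$ is at most
$$
\bar n\,\mathbb E_Q\frac{(h/2)^2}{3/16}\le\frac43 .
$$
The Bretagnolle–Huber inequality $\int\min(p_+,p_-)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) shows that the Bayes risk is at least $\frac14e^{-4/3}(s_N/4)^2$. Combining the two constructions completes the proof. ∎

### S.5 Proofs of the corollaries

*Corollary 1.* We have $\int a_t\,dt\le2$, so $b_K\to0$ by dominated convergence. Taking a large fixed $T$ in (4.2) shows that $s_N\to0$. This proves part 1.

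The sequence $\sqrt{K+1}\,b_K$ increases to $\int\ell(a_t)\,dt$, which is positive unless $\mu$ is a point mass. For $t\ge1$, Markov's inequality and (S.3) give
$$
a_t\sqrt{\log t}\le\ell(a_t)\le(a_t+t^{-2})\sqrt{\log(et^2)} .
$$
So the limit is finite exactly when $\mathbb E_Q\{r\sqrt{\log_+r}\}=\mathbb E\sqrt{\log_+(\bar\pi/\pi)}$ is finite. This proves part 2.

For part 3, let $T\to\infty$ in (4.2) to bound $s_N$. In the construction leading to (S.7), the variational formula for relative entropy gives $\lambda\beta\le\kappa+\lambda^2/(2M)$ for all $\lambda$. Hence $\beta^2\le\kappa/(K+1)$. Jensen's inequality gives $\kappa\le\log\mathbb E_Qr^2$. ∎

*Corollary 2.* Given the units and $\hat w$, the absolute imbalance of $y$ is exchangeable with the $K_2$ held-out ones. It therefore exceeds $\hat q$ with probability at most $k/(K_2+1)\le\alpha$.

Next, $k\hat q^2$ is at most the sum of the held-out squared imbalances, and $K_2/k\le2/\alpha$. Apply (S.6), together with $b_{\lceil K/2\rceil}\le\sqrt2\,b_K$ and $\mathbb P(n=0)\le s_N^2$. The last claim follows from Hoeffding's inequality for $\bar y-\theta$. ∎

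### S.6 Proof of Theorem 3

By strict convexity, a $G$-calibration gives equal weights to respondents with identical benchmark values. In both constructions, $\nu$ is uniform on $M=2K$ variables.

**Slow growth.** Put $n_0=\binom{2K}{K}$ and
$$
\epsilon=\frac{g(5)-g(4)}{4\{g(18\cdot4^K)-g(4)\}}\le\frac14 .
$$
There are three types of respondent. Each represents $\omega^*$ identical population units, itself included.

| Type | Number | Values of the $M$ variables | $\omega^*$ |
|---|---|---|---|
| 1 | $2n_0$ | all equal to $1/2$ | 2 |
| 2 | $2n_0$ | all equal to $1/2+\epsilon$ | 6 |
| 3 | $n_0$ | each binary vector with $K$ ones, once | 2 |

Then $N=18n_0$, $n=5n_0$ and $|nw_i^*-1|\le2/3$. By Lemma 1(3), this population belongs to $\mathcal A$.

Let $\omega_{(1)}$ and $\omega_{(2)}$ be the weights that a $G$-calibration gives to the first two types. Suppose that $\omega_{(2)}\ge5$, so that $\omega_{(1)}\le4$. Some respondent of type 3 has value one on every benchmark. Remove a small total weight $t$ evenly from type 2. Give $2\epsilon t$ to that respondent and spread the rest evenly over type 1.

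This changes no benchmark total. The right derivative of the entropy at $t=0$ is at most
$$
-g(5)+(1-2\epsilon)g(4)+2\epsilon g(N)<0,
$$
which contradicts optimality. Hence $\omega_{(2)}<5$.

The average of $\Delta(w,z)$ over the $M$ variables is $\epsilon(\omega_{(2)}-6)/9$. By Jensen's inequality, $R(w)\ge\epsilon^2/81$. If $g$ is bounded above, this is at least some $c_G>0$. If the lower limit in (5.2) is zero, the monotonicity of $g$ gives $K\epsilon^2\to\infty$ along a subsequence.

**Fast growth.** Suppose that the upper limit in (5.2) is infinite. Fix integers $A\ge1$ and $s\ge8$. Put $K=As$ and $\eta=1/(4\sqrt s)$.

There is one *ordinary* respondent for each vector in $\{0,1\}^M$. There are also $2^{M-s}$ *special* respondents, all of whose values are one. Their share of the respondents is $a=1/(2^s+1)\le\eta$. Let
$$
w^*=(1-\eta)w^0+\eta w^{\rm sp},
$$
where $w^{\rm sp}$ is uniform on the special respondents. Add $3n$ nonrespondents whose values all equal $(1+a)/2+2\eta(1-a)/3\in[0,1]$.

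Every variable then has population mean $\{1+a+\eta(1-a)\}/2$, so $R(w^*)=0$. Since $\log(e/a)\le s$, Lemma 1(3) gives $\Gamma(w^*)\le\sqrt2\,\eta(\sqrt s+1)\le1$. So this population belongs to $\mathcal A$.

Apply Lemma 2 with $L=5A$. It gives weights $w^\phi$ on the ordinary respondents under which every variable has mean $(1+m)/2$, with $m\ge3\eta$. Put
$$
w'=(1-t)w^0+tw^\phi,\qquad t=\frac{\eta(1-a)}{m-a}\le\frac12 .
$$
These weights match every variable, and $2\le Nw_i'\le2^{L+3}$.

Let $\widetilde G(\omega)=G(\omega)-G(4)-g(4)(\omega-4)\ge0$. Comparing a $G$-calibration with $w'$ in (5.1) gives
$$
\frac1n\sum_{i\in S}\widetilde G(\omega_i)\le C_A:=\max_{[2,\,2^{5A+3}]}\widetilde G ,
$$
where $C_A$ does not depend on $s$.

Let $p$ be the total of $w_i$ over the special respondents. Each of them has $\omega_i=4p/a$. For $x\ge8$ we have $\widetilde G(x)\ge(x/2)\{g(x/2)-g(4)\}$. Also $\eta/a\ge2^{s/2}$. Thus $p>\eta/2$ would imply
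$$
C_A\ge a\,\widetilde G(4p/a)\ge\frac{g(2^{s/2})-g(4)}{4\sqrt s}.
$$
The right side is unbounded in $s$, so we may choose $s$ to force $p\le\eta/2$.

The weights of ordinary respondents depend only on the drawn coordinates. Every undrawn variable therefore has weighted mean $(1+p)/2$, and its absolute error is at least $\eta/4$. At least half of the variables are undrawn. Hence $R(w)\ge\eta^2/32=A/(512K)$. Since $A$ is arbitrary, the proof is complete. ∎

### S.7 Proof of Theorem 4

**Part (a).** Take $\mathcal C$ to be the simplex and fix an integer $\tau\ge1$. Let
$$
Z_\tau=K\sup_{w\in\mathcal W_\tau}\{R(w)/36-8\widehat R(w)/3\}.
$$
Draw variables $\zeta_1,\dots,\zeta_{2K}$ independently from $\nu$. From each pair $\{k,K+k\}$, place one index in a set $\mathcal I$ by a fair coin. Within this proof, write $\Delta_j(w)=\Delta(w,\zeta_j)$. Jensen's inequality gives $\mathbb Ee^{Z_\tau}\le\mathbb Ee^{Z'}$, where
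$$
Z'=\sup_{w\in\mathcal W_\tau}\Big\{\frac1{36}\sum_{j\in\mathcal I}\Delta_j(w)^2-\frac83\sum_{j\notin\mathcal I}\Delta_j(w)^2\Big\}.
$$
Condition on the $\zeta_j$.

*Approximation.* Fix $w\in\mathcal W_\tau$. Start at $v=w^0$ and run phases $l=1,2,\dots$. In phase $l$, as long as some $j$ has $|\Delta_j(w)-\Delta_j(v)|>2^{-l}$, replace $v$ by
$$
v'=\operatorname*{arg\,min}_{u\in\mathcal W_\tau}\{D_\tau(u\|v)-\lambda\Delta_j(u)\},
$$
where $\lambda=\pm2^{1-l}$ has the sign of $\Delta_j(w)-\Delta_j(v)$. The first-order condition gives the Pythagorean inequality
$$
D_\tau(w\|v)-D_\tau(w\|v')\ge D_\tau(v'\|v)+\lambda\{\Delta_j(w)-\Delta_j(v')\}.
$$
By Lemma 1(2), the right side is at least $\lambda\{\Delta_j(w)-\Delta_j(v)\}-\lambda^2/4\ge4^{-l}$. Since $D_\tau(w\|w^0)=\Psi_\tau(w)\le\tau^2$, the numbers $T_l$ of steps in the phases satisfy
$$
\sum_{l\ge1}4^{-l}T_l\le\tau^2 . \tag{S.8}
$$
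Let $v_l$ be the vector at the end of phase $l$, and put $A_l=\{j:|\Delta_j(v_l)|>2^{1-l}\}$. Then
$$
\{j:|\Delta_j(w)|>3\cdot2^{-l}\}\subset A_l\subset\{j:|\Delta_j(w)|>2^{-l}\}.
$$
Since $|\Delta_j(w)|\le1$, it follows that
$$
\frac{\Delta_j(w)^2}{36}\le\sum_{l\ge1}4^{-l}\mathbf 1\{j\in A_l\}\le\frac43\Delta_j(w)^2 . \tag{S.9}
$$

*Counting.* Record the signed index used at each step, and an end symbol after each phase. The set $A_l$ is determined by a word of length $L_l=\sum_{l'\le l}(T_{l'}+1)$ in an alphabet of $4K+1$ symbols. The decoding involves neither $w$ nor the coins. For each $l$, the possible words form a prefix-free set.

For a fixed set $A$, let $X(A)=|A\cap\mathcal I|-2|A\setminus\mathcal I|$. The pairs contribute independently and $(e^{1/3}+e^{-2/3})/2<1$, so $\mathbb Ee^{X(A)/3}\le1$. By Kraft's inequality, the sum over the words for $l$ phases,
$$
M_l=\sum_{\text{words}}(4K+1)^{-\text{length}}\exp\{X(A_{\text{word}})/3\},
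$$
has expectation at most one. For every $w$,
$$
X(A_l)/3\le\log M_l+L_l\log(4K+1).
$$

*Summation.* Multiply by $3\cdot4^{-l}$ and sum over $l$. These multipliers sum to one. By (S.8), $3\sum_l4^{-l}L_l\le4\tau^2+4/3\le6\tau^2$. Using (S.9) and the concavity of the logarithm,
$$
Z'\le\log\Big(3\sum_l4^{-l}M_l\Big)+6\tau^2\log(4K+1).
$$
Hence $\mathbb Ee^{Z_\tau}\le(4K+1)^{6\tau^2}$. By Markov's inequality and a union bound, with probability at least $1-\alpha$,
$$
Z_\tau\le6\tau^2\log(4K+1)+\log(2^\tau/\alpha)\quad\text{for all integers }\tau\ge1 .
$$
Take $\tau=\lfloor\Gamma(w)\rfloor+1$.

**Part (b).** Let $M\ge3$ be the largest odd integer not exceeding $\sqrt K$. There is one respondent for each $(u_0,\dots,u_M)\in\{0,1\}^{M+1}$ with $(M+1)/2$ ones. It represents six identical units if $u_0=1$, and two otherwise. Then $|nw_i^*-1|=1/2$, so the population belongs to $\mathcal A$. The population mean of $u_0$ is $3/4$, and that of every other coordinate is $m=1/2-1/(4M)$.

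Let $\nu$ give mass $p=1-M^{-1/K}$ to each of $u_1,\dots,u_M$, and the remaining mass to the zero variable. This is possible because
$$
\frac{\log M}{2K}\le p\le\frac{\log M}K\le\frac1M .
$$

Let $d$ be the number of undrawn coordinates among $u_1,\dots,u_M$. The weights depend only on the drawn coordinates. By symmetry, $u_0$ and the $d$ undrawn coordinates have equal weighted means. Their sum is a constant minus the sum of the drawn coordinates, so it is matched exactly. Each undrawn coordinate therefore has error
$$
\frac{3/4-m}{d+1}\ge\frac1{4(d+1)} .
$$
It follows that $R(w)\ge p/72$ when $d\in\{1,2\}$.

We have $\mathbb Ed=1$ and $\mathbb E\{d(d-1)\}=M(M-1)(1-2p)^K\le1$. Hence
$$
\mathbb P(d\in\{1,2\})\ge\mathbb E\{d(3-d)/2\}\ge1/2 .
$$
Since $K<(M+2)^2\le M^4$, we conclude that $\mathbb ER(w)\ge p/144\ge\log K/(1152K)$. ∎
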